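\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\Ah}{\widehat{\B{A}}}
\newcommand{\Uh}{\widehat{\B{U}}}
\newcommand{\Y}{\B{\Upsilon}}
\newcommand{\Yh}{\widehat{\B{\Upsilon}}}
\newcommand{\Hs}{\B{\mathcal{H}}_s}
\newcommand{\sv}{\mathsf{sv}\,}
\newcommand{\rank}{\mathsf{rank}\,}

\title{A Short Proof of the Eigenvalue Error Bound\\
for Approximate Eigensystem Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Eigensystem Realization Algorithm (ERA) recovers a state matrix from the
leading singular vectors of a block Hankel matrix. When these vectors are only
approximated, a theorem of Minster, Saibaba, Kar, and Chakrabortty bounds the
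error in the recovered eigenvalues in terms of the largest canonical angle. This
paper gives a short proof of that theorem from an orthogonal projection, the
normal equations, and the Pythagorean theorem. No perturbation theorem is
quoted. The proof also halves the bound and doubles the admissible sine of the
angle.
\end{abstract}

\section{Introduction}
A discrete-time linear system with $n$ states, $m$ inputs, and $\ell$ outputs
evolves according to
\[
\B{x}_{k+1}=\B{A}\B{x}_k+\B{B}\B{u}_k,\qquad
\B{y}_k=\B{C}\B{x}_k+\B{D}\B{u}_k .
\]
The Eigensystem Realization Algorithm (ERA)~\cite{kung} builds a model of order
$r\le n$ from the impulse response of such a system. It computes $r$ singular
vectors of a block Hankel matrix and then solves a least-squares problem for the
state matrix. For large problems the singular vectors are approximated, for
instance by a randomized method, and one needs to know how far this moves the
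eigenvalues of the model. Minster, Saibaba, Kar, and Chakrabortty answered this
question in~\cite[Theorem 4.1]{mskc}, with a bound that holds however the
approximation is obtained.

\paragraph{Contributions and Content}
We give a simpler proof of their theorem. Section~\ref{sec:back} recalls ERA,
and Section~\ref{ssec:main} contains the statement and the whole proof. The idea
is to project the exact singular vectors onto the approximate subspace and to
write the approximate least-squares problem in the resulting basis. Its normal
equations then give the error explicitly. We obtain the bound of~\cite{mskc},
with the parameter $\eta$ of that paper replaced by $\eta/2$ in both the
hypothesis and the conclusion. Section~\ref{ssec:sharp} shows that at most a
further constant factor $\sqrt2$ can be gained under our assumptions.

\paragraph{Comparison to related work}
The proof in~\cite{mskc} is the only earlier proof of the theorem known to us.
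It aligns two orthonormal bases by an orthogonal Procrustes transformation and
then compares two pseudoinverses. It relies on five quoted results, among them
Wedin's perturbation theorem with the constant $\sqrt2$~\cite{wedin}. Our
argument needs neither the alignment nor the comparison of pseudoinverses.

The same least-squares problem arises in the ESPRIT method of spectral
estimation, where Li, Liao, and Fannjiang~\cite{llf} also use aligned
orthonormal bases. The projected basis that we use appears in that literature,
in Nekrutkin~\cite[Section 5.2]{nekrutkin} and in Huang and
Liu~\cite[Appendix A]{hl}. The closest argument to ours is the short proof
of~\cite[Lemma 2.4]{hl}. In these works the unperturbed least-squares problem
has zero residual, and the proof in~\cite{hl} rests on this fact. The theorem
of~\cite{mskc} includes model reduction, where the residual is generally nonzero
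and can dominate the error (Section~\ref{ssec:sharp}). We handle the residual
with a classical device from the sensitivity analysis of least squares;
see~\cite{wedin} and~\cite[Chapter 20]{higham}. Both ingredients are therefore
known. Our contribution is to combine them, and to observe that one Pythagorean
inequality then controls the solution and the residual together and yields the
full theorem.

\section{Background}\label{sec:back}
We recall the part of ERA that produces the state matrix, in the notation
of~\cite{mskc}. Fix $s\ge2$. The Markov parameters
$\B{h}_k=\B{C}\B{A}^{k-1}\B{B}$ form the block Hankel matrix
$\Hs=[\B{h}_{i+j-1}]_{i,j=1}^s\in\mathbb{R}^{s\ell\times sm}$. Let
$\B{U}_r\in\mathbb{R}^{s\ell\times r}$ contain $r$ leading left singular vectors
of $\Hs$, and let $\Uh_r$ contain those of an approximation to $\Hs$. We will
use only that both matrices have orthonormal columns.

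For a matrix $\B{X}$ with $s\ell$ rows, let $\B{X}_f$ and $\B{X}_l$ denote its
first and its last $(s-1)\ell$ rows. Both have $2$-norm at most $\|\B{X}\|_2$.
We write $\Y_f,\Y_l$ for these two blocks of $\B{U}_r$, and $\Yh_f,\Yh_l$ for
those of $\Uh_r$. The exact and the approximate state matrices are
\[
\B{A}_r=\Y_f^\dagger\Y_l,\qquad \Ah_r=\Yh_f^\dagger\Yh_l ,
\]
where $^\dagger$ is the Moore--Penrose pseudoinverse.

\section{Error Analysis}\label{sec:err}
This section fixes the definitions, proves the error bound, and then examines
its sharpness and its consequence for stability.

\subsection{Background and assumptions}\label{ssec:assump}

\paragraph{Canonical angles}
The cosines of the canonical angles between the ranges of $\B{U}_r$ and $\Uh_r$
are, by definition, the singular values of $\Uh_r^\top\B{U}_r$. The largest
angle is denoted by $\theta_{\max}\in[0,\pi/2]$.

\paragraph{Pseudoinverses}
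Every real matrix $\B{F}$ satisfies the normal equations
$\B{F}^\top(\B{I}-\B{F}\B{F}^\dagger)=\B{0}$. If $\B{F}$ has full column rank,
then $\B{F}^\dagger=(\B{F}^\top\B{F})^{-1}\B{F}^\top$. In that case
$\B{F}^\dagger\B{F}=\B{I}$, and
$(\B{F}^\top\B{F})^{-1}=\B{F}^\dagger(\B{F}^\dagger)^\top$ has norm
$\|\B{F}^\dagger\|_2^2$.

\paragraph{Accuracy of eigenvalues}
With $\psi(\cdot)$ denoting the spectrum, the error is measured by the spectral
variation
\[
\sv(\psi(\Ah_r),\psi(\B{A}_r))
=\max_{\widehat\lambda\in\psi(\Ah_r)}\ \min_{\lambda\in\psi(\B{A}_r)}
|\lambda-\widehat\lambda| .
\]

\begin{assumption}\label{ass:main}
Let $\mu=\|\Y_f^\dagger\|_2$ and $\delta=\mu\sin\theta_{\max}$.
\begin{enumerate}
\item[A1.] State matrix: $\B{A}_r=\B{W}\B{\Lambda}\B{W}^{-1}$ with $\B{\Lambda}$
diagonal; the factors may be complex.
\item[A2.] Singular vectors: $\rank(\Y_f)=r$.
\item[A3.] Canonical angles: $\delta<1$.
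\end{enumerate}
\end{assumption}

The first two conditions are those of~\cite{mskc}. In place of the third, that
paper requires $\eta\equiv2\delta<1$. It also assumes that the Markov parameters
decay, which neither proof uses.

\subsection{Main result}\label{ssec:main}
Write $\kappa_2(\B{W})=\|\B{W}\|_2\|\B{W}^{-1}\|_2$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main},
\begin{equation}\label{eqn:main}
\sv(\psi(\Ah_r),\psi(\B{A}_r))\le
\kappa_2(\B{W})\,\delta\left(1+\frac{\sqrt2\,\mu}{1-\delta}\right).
\end{equation}
In particular, if $\eta=2\sin\theta_{\max}\|\Y_f^\dagger\|_2<1$, then
\begin{equation}\label{eqn:orig}
\sv(\psi(\Ah_r),\psi(\B{A}_r))\le
\kappa_2(\B{W})\,\eta\left(1+\frac{\sqrt2\,\|\Y_f^\dagger\|_2}{1-\eta}\right).
\end{equation}
\end{theorem}

The second statement is~\cite[Theorem 4.1]{mskc}. It follows from the first:
since $\delta=\eta/2$, the right side of~\eqref{eqn:main} is at most half that
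of~\eqref{eqn:orig}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove~\eqref{eqn:main} in three steps.

\medskip\noindent\textbf{1. Projecting the exact basis.}
Set
\[
\B{T}=\Uh_r^\top\B{U}_r,\qquad \B{X}=\Uh_r\B{T},\qquad \B{E}=\B{X}-\B{U}_r .
\]
Then $\|\B{X}\|_2\le1$, and $\|\B{E}\|_2=\sin\theta_{\max}$ because
$\B{E}^\top\B{E}=\B{I}-\B{T}^\top\B{T}$. Every $\B{z}\in\mathbb{C}^r$ equals
$\Y_f^\dagger(\B{X}_f-\B{E}_f)\B{z}$, so
$\|\B{z}\|_2\le\mu\|\B{X}_f\B{z}\|_2+\delta\|\B{z}\|_2$, that is,
\begin{equation}\label{eqn:lower}
\|\B{z}\|_2\le\frac{\mu}{1-\delta}\,\|\B{X}_f\B{z}\|_2 .
\end{equation}
Since $\B{X}_f=\Yh_f\B{T}$, this shows that $\B{T}$ is invertible. The matrix
$\B{M}=\B{T}^{-1}\Ah_r\B{T}$ has the same eigenvalues as $\Ah_r$.

\medskip\noindent\textbf{2. Using the normal equations.}
The residual
$\B{R}=\B{X}_l-\B{X}_f\B{M}=(\B{I}-\Yh_f\Yh_f^\dagger)\Yh_l\B{T}$ satisfies
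$\B{X}_f^\top\B{R}=\B{0}$. Substituting $\B{X}=\B{U}_r+\B{E}$ in the definition
of $\B{R}$ and in this relation gives
\[
\Y_l-\Y_f\B{M}=\B{E}_f\B{M}-\B{E}_l+\B{R},\qquad
\Y_f^\top\B{R}=-\B{E}_f^\top\B{R}.
\]
Multiply the first equation by $\Y_f^\dagger=(\Y_f^\top\Y_f)^{-1}\Y_f^\top$ and
use the second:
\begin{equation}\label{eqn:identity}
\B{A}_r-\B{M}=\Y_f^\dagger(\B{E}_f\B{M}-\B{E}_l)
-(\Y_f^\top\Y_f)^{-1}\B{E}_f^\top\B{R}.
\end{equation}

\medskip\noindent\textbf{3. Testing on an eigenvector.}
Let $\B{M}\B{v}=\widehat\lambda\B{v}$ with $\B{v}\in\mathbb{C}^r$ and
$\|\B{v}\|_2=1$. The vectors $\B{X}_f\B{M}\B{v}$ and $\B{R}\B{v}$ are orthogonal
and add up to $\B{X}_l\B{v}$. Their squared norms therefore sum to at most $1$,
and their norms to at most $\sqrt2$. By~\eqref{eqn:identity}, and
by~\eqref{eqn:lower} with $\B{z}=\B{M}\B{v}$,
\begin{equation}\label{eqn:residual}
\begin{aligned}
\|(\B{A}_r-\B{M})\B{v}\|_2
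&\le\delta\bigl(1+\|\B{M}\B{v}\|_2+\mu\|\B{R}\B{v}\|_2\bigr)\\
&\le\delta\Bigl(1+\frac{\mu}{1-\delta}
\bigl(\|\B{X}_f\B{M}\B{v}\|_2+\|\B{R}\B{v}\|_2\bigr)\Bigr)
\le\delta\Bigl(1+\frac{\sqrt2\,\mu}{1-\delta}\Bigr).
\end{aligned}
\end{equation}
Let $d$ be the distance from $\widehat\lambda$ to $\psi(\B{A}_r)$. If $d>0$, then
$\B{v}=\B{W}(\B{\Lambda}-\widehat\lambda\B{I})^{-1}\B{W}^{-1}(\B{A}_r-\B{M})\B{v}$.
Taking norms gives $d\le\kappa_2(\B{W})\|(\B{A}_r-\B{M})\B{v}\|_2$, which also
holds if $d=0$. Together with~\eqref{eqn:residual}, this
proves~\eqref{eqn:main}.
\end{proof}

The closing lines are the standard argument for the theorem of Bauer and
Fike~\cite{bf}, written out to keep the proof self-contained. The classical
least-squares device mentioned in the introduction is the replacement of
$\Y_f^\top\B{R}$ by $-\B{E}_f^\top\B{R}$. It makes the contribution of the
residual proportional to $\sin\theta_{\max}$, although the residual itself need
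not be small. Table~\ref{tab:compare} lists what becomes of each ingredient of
the original proof.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
Ingredient in~\cite{mskc} & In the proof above\\ \hline
Procrustes alignment and its error estimate & the projection $\B{X}$\\
Weyl's theorem for singular values (quoted) & triangle inequality, \eqref{eqn:lower}\\
Norm of a perturbed pseudoinverse (quoted) & the same inequality\\
Pseudoinverse of a product (quoted) & not needed\\
Wedin's bound for pseudoinverses (quoted) & \eqref{eqn:identity} and Pythagoras\\
Bauer--Fike theorem (quoted) & proved in step 3
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

The derivation of~\eqref{eqn:residual} applies to every unit vector $\B{v}$. It
therefore also bounds $\|\B{A}_r-\B{T}^{-1}\Ah_r\B{T}\|_2$, without
Assumption~A1. Unlike the similarity used inside the proof in~\cite{mskc},
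$\B{T}$ need not be orthogonal, but $\kappa_2(\B{T})\le1/\cos\theta_{\max}$.

\subsection{Sharpness of the bound}\label{ssec:sharp}
The two examples below satisfy Assumption~\ref{ass:main}; we do not impose decay
of the Markov parameters. In both, $\ell=m=r=1$, so $\kappa_2(\B{W})=1$. Fix
$0<\delta<1$ and $0<\phi<\pi/2$, and define $\theta\in(0,\phi)$ by
$\sin\theta=\delta\sin\phi$. Both examples have $\mu=1/\sin\phi$ and
$\theta_{\max}=\theta$.

\paragraph{The constant}
Take $s=2$ and
\[
\B{U}_r=\begin{bmatrix}\sin\phi\\ \cos\phi\end{bmatrix},\qquad
\Uh_r=\begin{bmatrix}\sin(\phi-\theta)\\ \cos(\phi-\theta)\end{bmatrix},\qquad
\Hs=\B{U}_r\B{U}_r^\top .
\]
The error is
\[
\cot(\phi-\theta)-\cot\phi=\frac{\delta\mu}{\cos\theta-\delta\cos\phi}.
\]
As $\phi\to0$, the ratio of the bound~\eqref{eqn:main} to this error tends to
$\sqrt2$. If instead $\phi$ is fixed and $\delta\to1$, the error tends to
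infinity, so the threshold in Assumption~A3 cannot be raised.

\paragraph{The residual}
If the exact problem has zero residual, $\Y_l=\Y_f\B{A}_r$, then
$\B{M}-\B{A}_r=\B{X}_f^\dagger(\B{E}_l-\B{E}_f\B{A}_r)$, as in~\cite{hl}.
By~\eqref{eqn:lower}, this has norm at most
$\delta(1+\|\B{A}_r\|_2)/(1-\delta)$. Without that hypothesis the estimate fails
by an arbitrarily large factor. Take $s=3$, let $\B{e}_2=(0,1,0)^\top$, and set
\[
\B{U}_r=(\sin\phi,\,0,\,\cos\phi)^\top,\qquad
\Uh_r=\cos\theta\,\B{U}_r+\sin\theta\,\B{e}_2 .
\]
Then $\B{U}_r$ is the leading singular vector of the Hankel matrix
$\B{U}_r\B{U}_r^\top+\sin\phi\cos\phi\,\B{e}_2\B{e}_2^\top$. Here $\B{A}_r=0$, so
the estimate would give $\delta/(1-\delta)$. However, as $\phi\to0$,
\[
\Ah_r=\frac{(\sin\phi+\cos\phi)\tan\theta}{\sin^2\phi+\tan^2\theta}
\sim\frac{\delta\mu}{1+\delta^2}\longrightarrow\infty .
\]

\subsection{Stability}
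The spectral radii satisfy
$\rho(\Ah_r)\le\rho(\B{A}_r)+\sv(\psi(\Ah_r),\psi(\B{A}_r))$. The stability
criterion of~\cite[Section 4.4]{mskc} therefore also holds with $\eta/2$ in place
of $\eta$: under Assumption~\ref{ass:main}, $\rho(\Ah_r)<1$ whenever the right
side of~\eqref{eqn:main} is less than $1-\rho(\B{A}_r)$.

\section{Conclusions and Future work}
The eigenvalue error bound for approximate ERA follows from the single
identity~\eqref{eqn:identity}, which expresses the normal equations in a
projected basis. This route is shorter than the comparison of pseudoinverses,
and it gives a smaller bound under a weaker hypothesis. We have not determined
whether the factor $\sqrt2$ in~\eqref{eqn:main} can be lowered; by
Section~\ref{ssec:sharp}, it cannot be replaced by a number less than $1$. The
proof also makes no use of the Hankel structure, which may allow better
estimates when the Markov parameters decay.

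\end{document}
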